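# CRUMBS: Causal Representation Learning from the Coarsest Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent changes the mechanisms of causal variables without knowing which variables it affects or how many mechanisms each one has. Take any smooth invertible representation of its observations, with any instantaneous causal graph, and record which actions each conditional distribution has to tell apart. We prove that, after matching coordinates to causal variables, every coordinate must tell apart at least the actions that its causal variable does. The causal model therefore minimizes the number of mechanisms and the number of mechanism shifts over all representations. If the interaction patterns are distinct, the minimizers with the fewest edges recover the interactions, the instantaneous graph and the variables. The remaining ambiguity is unavoidable, and it vanishes under perfect interventions. Our assumptions hold for almost all weights of a class of neural additive noise models, and a discrete version holds for almost all probability tables. With state-dependent interactions, two actions can suffice for any number of variables.

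## 1 Introduction

Causal representation learning seeks the causal variables behind high-dimensional observations (Schölkopf et al., 2021). Since observations alone do not determine them (Hyvärinen and Pajunen, 1999), it is natural to use the actions of an agent. BISCUIT (Lippe et al., 2023a) does so by letting each variable see the action only through an unknown binary interaction variable. Its authors leave open interactions with more states or unknown domains, as well as partial identifiability. Their model also excludes causal effects within a time step.

Removing these restrictions together changes the problem. With unlimited interaction states and instantaneous edges, *every* invertible representation fits the data by the chain rule. One can still prefer the model whose interactions are simplest, in the spirit of the sparse mechanism shift hypothesis (Schölkopf et al., 2021). However, a nonlinear encoder might move the effects of the actions into a few coordinates and leave all others invariant. It would then look simpler than the truth. This cannot be ruled out by the usual pointwise comparison of Jacobians, because the conditionals of such a model involve integrals over the level sets of an unknown encoder.

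We show that, for sufficiently variable mechanisms, no such trade is possible. Our contributions are:

- We prove that the causal model has the coarsest interaction variables among all representations and all acyclic factorizations.
- We deduce identifiability for unknown, state-dependent, multi-target interactions with unknown domains and arbitrary instantaneous graphs, and partial identifiability when patterns coincide.
- We obtain a consistent population criterion, which includes the mechanism shift score, and determine exactly how many regimes it needs.

## 2 Preliminaries

The causal model $\mathcal M$ has $K$ scalar variables. We abbreviate the current state by $z=C^t\in\mathbb R^K$, the previous state by $c=C^{t-1}$, and the observed regime, such as an action, by $r=R^t\in\mathcal R$. The set $\mathcal R$ is arbitrary. Let $\lambda$ be the law of $c$. A set of previous states is *negligible* if it is contained in a $\lambda$-null set.

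Variable $i$ has a latent interaction variable $I_i=f_i(r,c)$ with an unknown, finite or countable domain. Each of its states occurs, for some regime, on a non-negligible set of $c$. In state $a$, the variable has instantaneous parents $\mathrm{pa}(i,a)$, and we write $\mathrm{fa}(i,a)=\mathrm{pa}(i,a)\cup\{i\}$. A state without instantaneous parents is called *perfect*. The union $G$ of all these edges is acyclic. The dynamics are

$$
p(z\mid c,r)=\prod_{i=1}^K p_i\big(z_i\mid z_{\mathrm{pa}(i,a_i)},c,a_i\big),\qquad a_i=f_i(r,c), \tag{1}
$$

with factors that are positive and $C^1$ in $z$. We observe $X^t=g(C^t)$ for an unknown $C^1$ embedding $g$.

An *estimated model* $\widehat{\mathcal M}$ has an embedding $\hat g$ of $\mathbb R^K$ with the same image. Its variables are $y=h(z)$, where $h=\hat g^{-1}\circ g$ is a $C^1$ diffeomorphism. Numbering them in a topological order, its dynamics are

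$$
\hat p(y\mid c,r)=\prod_{j=1}^K\hat p_j\big(y_j\mid y_{<j},c,\hat I_j\big),\qquad \hat I_j=\hat f_j(r,c). \tag{2}
$$

Here we condition on $c$ because it carries the same information as $X^{t-1}$. Each factor depends on $y_{<j}$ through a parent set, which may vary with $c$ and $\hat I_j$.

We require only that $\widehat{\mathcal M}$ reproduces $p(X^t\mid X^{t-1},R^t)$ for almost every $c$ and all $r$. Its mechanisms, graph and interaction domains are unrestricted.

## 3 Identifying Causal Variables

We first define how interaction variables are compared and what it means to identify a model. After an informal example, we state the results. Their proofs are in Appendix A.

### 3.1 Identifiability Class and Definitions

The labels of interaction states carry no information. What matters is which regimes they separate.

**Definition 3.1.** An interaction variable $I=f(r,c)$ is *coarser* than $I'=f'(r,c)$, written $I\preceq I'$, if for almost every $c$ and all $r,r'$,

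$$f'(r,c)=f'(r',c)\ \Longrightarrow\ f(r,c)=f(r',c).$$

We write $I\simeq I'$ if both directions hold. An estimated model has *minimal interactions* if the true variables can be relabelled so that $\hat I_i\simeq I_i$ for all $i$.

For each variable $k$, let

$$D(k)=\bigcap\{\mathrm{fa}(i,a):k\in\mathrm{fa}(i,a)\}.$$

**Definition 3.2.** $\widehat{\mathcal M}$ *identifies* $\mathcal M$ if, after relabelling:

1. $\hat I_i\simeq I_i$ for all $i$;
2. the instantaneous parent sets agree for almost every $c$ and all $r$;
3. each $z_k$ is a function of $y_{D(k)}$ that is strictly monotone in $y_k$.

If $k$ has a perfect state, then $D(k)=\{k\}$ and $k$ is identified component-wise. This covers every variable of a model without instantaneous effects. If all states keep all edges, $D(k)$ consists of $k$ and those of its parents that are also parents of all its children. These are the surrounding parents of Varıcı et al. (2023) and Jin and Syrgkanis (2023).

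**Definition 3.3.** $\mathcal M$ has *distinct interaction patterns* if, for all $k\ne l$, there is a non-negligible set of $c$ at which some change of regime from $r$ to $r'$ changes exactly one of $I_k$ and $I_l$. If $k\to l$ is an edge of $G$, we also require it to be present under $r$.

When all states keep all edges, this says only that $I_k\not\simeq I_l$. Unlike in BISCUIT, one interaction variable may be a function of another, and two patterns may agree on most of the state space.

### 3.2 Intuition: Additive Gaussian Noise

Let $z_i=\mu_i(c,I_i)+\epsilon_i$ for $i=1,2$, with independent standard Gaussian noise. If $I_1$ has two states and $I_2$ has three, a rotated coordinate can have six means. Mixing thus appears to increase the number of states.

It can also decrease it. If an action always shifts both means by the same amount, $z_1-z_2$ does not react to that action. A nonlinear encoder has far more freedom to arrange such cancellations.

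Now let the means vary freely with $c$. If the conditional of $y_j$ given $y_{<j}$ never reacts to the means of a set $U$ of variables, we will show that $y_j$ adds no information about $z_U$. All information about $z_U$ must then arrive through coordinates that do react. Since these are scalars, there must be at least $|U|$ of them. This is the condition of Hall's marriage theorem, which assigns a separate reacting coordinate to every variable.

### 3.3 Identifiability Result

We assume that each mechanism lies in an unknown family whose parameter is set by the previous state:

$$p_i(z_i\mid z_{\mathrm{pa}(i,a)},c,a)=p_{i,a}\big(z_i\mid z_{\mathrm{pa}(i,a)};\theta_{i,a}(c)\big).$$

The map $\theta_{i,a}$ is measurable, with values in an open connected subset $\Theta_{i,a}$ of a Euclidean space. All members of the family are positive and $C^1$ in $z$.

For a joint state $\mathbf a=(a_1,\dots,a_K)$, let $p_{\mathbf a,\theta}$ be the product of these mechanisms with parameters $\theta$. We call the mechanisms *analytic* if each $\theta$ has a complex neighbourhood on which $p_{\mathbf a,\theta}(z)$ is holomorphic in $\theta$ and dominated by one integrable function of $z$.

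**Theorem 3.4.** *Let $\mathcal M$ have analytic mechanisms that satisfy:*

- ***A. (Time Variability)*** *For any finitely many different pairs $(i,a)$ and any real-analytic $F\not\equiv0$ on the product of their sets $\Theta_{i,a}$, we have $F\big((\theta_{i,a}(c))_{i,a}\big)\neq0$ for almost every $c$.*
- ***B. (Completeness)*** *For each $i$, there is a set $\mathcal B_i$ of densities with dense linear span in $L^1(\mathbb R)$. Every family $p_{i,a}$ contains these densities as members that ignore the parents.*
- ***C. (Active Parents)*** *For each $(i,a)$ and a dense set of $z$, the gradients $\nabla_z\log[p_{i,a}(\cdot\,;\theta)/p_{i,a}(\cdot\,;\theta')]$ with $\theta,\theta'\in\Theta_{i,a}$ span $\mathbb R^{\mathrm{fa}(i,a)}$.*

*Then the following holds for every estimated model $\widehat{\mathcal M}$.*

1. ***(Coarsest Interactions)*** *There is a permutation $\sigma$ with $I_i\preceq\hat I_{\sigma(i)}$ for all $i$.*
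2. ***(Partial Identifiability)*** *If $\widehat{\mathcal M}$ has minimal interactions, each $y_j$ is a function of $y_{<j}$ and of those $z_i$ with $I_i\simeq\hat I_j$.*
3. ***(Identifiability)*** *If, in addition, $\mathcal M$ has distinct interaction patterns, then every estimated parent set contains the true one, for almost every $c$ and all $r$. If they are equal, $\widehat{\mathcal M}$ identifies $\mathcal M$.*

Condition A strengthens the time variability of BISCUIT by excluding analytic relations between mechanisms, and not only linear ones. Conditions B and C concern the families alone. In particular, the system never has to visit a member of $\mathcal B_i$. The proof uses $c$ only as an observed context, so it may also include a longer history or a continuous intensity of the action.

The conditions can be checked for neural mechanisms.

**Proposition 3.5.** *Let $\lambda$ have a density, and let each mechanism $(i,a)$ have the form*

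$$
z_i=\sum_{l=0}^{n}w_l\tanh\!\big(u_l^\top\tanh(z_{\mathrm{pa}(i,a)})+v_l^\top c+\beta_l\big)+\epsilon_i,\qquad\epsilon_i\sim\mathcal N(0,1),
$$

*with its own weights, $u_0=0$ and $n\ge|\mathrm{pa}(i,a)|$. If all other weights are drawn independently from densities, then almost surely the mechanisms are analytic and satisfy A–C.*

The next statement shows which parts of the theorem cannot be improved.

**Proposition 3.6.**

1. *Every diffeomorphism as in Definition 3.2(3) yields an estimated model with the true interactions and parent sets.*
2. *Let $\lambda$ have a density. If $I_k\simeq I_l$ for some $k\ne l$, there is a model with these interaction functions that satisfies A–C, and an estimated model with minimal interactions and no edges that does not identify it.*
3. *Without condition B, part 1 of Theorem 3.4 is false.*

### 3.4 Bounded Domains and Discrete Variables

If a bound $m$ on the number of states is known, linear independence is enough and no parametric family is needed. Number the states of each variable from $0$, let $\mathrm{fa}(i)=\bigcup_a\mathrm{fa}(i,a)$, and put

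$$\Delta_{i,a}(z\mid c)=\log p_i(z_i\mid z_{\mathrm{pa}(i,a)},c,a)-\log p_i(z_i\mid z_{\mathrm{pa}(i,0)},c,0).$$

**Theorem 3.7.** *Let $K\ge2$, and let all interaction variables of $\mathcal M$ and $\widehat{\mathcal M}$ have at most $m$ states. Assume:*

1. *On a non-negligible set of $c$, every pair $(I_k,I_l)$ with $k\neq l$ takes more than $m$ values as $r$ varies.*
2. *For a dense set of $z$, every nontrivial linear combination of the functions $c\mapsto\partial_{z_k}\Delta_{i,a}(z\mid c)$, with $a\ne0$ and $k\in\mathrm{fa}(i)$, is nonzero almost everywhere.*

*Then, after relabelling, $I_i\preceq\hat I_i$ for all $i$, and the union $\hat G$ of the estimated edges contains $G$. If $\hat G=G$, each $z_k$ depends only on $y_k$ and on the coordinates of the surrounding parents of $k$.*

For $m=2$, assumption 1 says that no interaction variable is a function of another, as in BISCUIT. The theorem thus carries binary interactions over to arbitrary instantaneous graphs.

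Embodied environments also contain discrete variables, such as doors and switches. For these, variation over time is not needed at all.

**Theorem 3.8.** *Let $z$ and $y$ take values in $\{1,\dots,n\}^K$ with $n\geq 2$, and let $h$ be any bijection. Suppose that there are finitely many contexts $c$, possibly just one, and finitely many interaction states. For Lebesgue-almost all probability tables in (1), all three conclusions of Theorem 3.4 hold, with "bijective" in place of "strictly monotone".*

## 4 CRUMBS

Theorem 3.4 leads to a population criterion that we call CRUMBS (**C**ausal **R**epresentations from **U**nknown **M**echanisms **B**y **S**witch counting).

### 4.1 Overview

Let $\mathcal R$ be finite, and let interaction functions and parent sets be measurable in $c$. Given $c$, draw $R$ and $R'$ independently from a policy that gives every regime positive probability. Consider the scores

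$$
\sum_j\mathbb E\,\big|\hat f_j(\mathcal R,c)\big|,\qquad
\sum_jH\big(\hat I_j\mid X^{t-1}\big),\qquad
\sum_j\mathbb P\big(\hat f_j(R,c)\ne\hat f_j(R',c)\big).
$$

They count mechanisms, bits about the action, and mechanism shifts. Among all models that fit the data, CRUMBS minimizes one of these scores and breaks ties by the expected number of instantaneous edges.

**Corollary 4.1.** *Under the assumptions of Theorem 3.4, $\mathcal M$ minimizes all three scores. If its interaction patterns are distinct, the solutions of CRUMBS are exactly the estimated models that identify $\mathcal M$.*

*Proof.* For fixed $c$, each summand is a function of the partition of $\mathcal R$ induced by $\hat f_j(\cdot,c)$. It increases strictly when a block is split. By part 1 of the theorem, each score is at least that of $\mathcal M$, with equality exactly for minimal interactions. Part 3 settles the ties. ∎

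### 4.2 Minimal Number of Regimes

Suppose first that interactions do not depend on $c$, have at most $m$ states, and keep all edges. By Corollary 4.1 and Proposition 3.6(2), a design identifies all models satisfying A–C exactly when it gives the variables different partitions of the regimes. The smallest sufficient number of regimes is therefore

$$
\min\Big\{Q:\ \sum_{s=1}^{m}\left\{{Q\atop s}\right\}\ge K\Big\},
$$

where the summands are Stirling numbers of the second kind. For binary interactions, this is $\lceil\log_2K\rceil+1$. For unrestricted domains, the sum is the Bell number, whose logarithm is asymptotic to $Q\ln Q$. The threshold is then $(1+o(1))\ln K/\ln\ln K$.

State dependence lowers the number to **two**. Let one action do nothing, so that all edges are present. Let the other interact with variable $i$ whenever $c$ lies in a region $O_i$, for example when object $i$ is within reach. The patterns are distinct as soon as $\lambda(O_k\triangle O_l)>0$ for all $k\ne l$. If every variable receives a perfect interaction in this way, CRUMBS recovers all variables component-wise, together with $G$.

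## 5 Related Work

**Causal Discovery from Mechanism Shifts.** Perry et al. (2022) show that counting mechanism shifts identifies the graph among *observed* variables, where only finitely many factorizations compete. Our third score is the analogue of theirs. To our knowledge, Corollary 4.1 is the first proof that such a score is consistent when it is minimized over all nonlinear representations and all acyclic graphs.

**Causal Representation Learning.** Besides BISCUIT, the closest works are Lachapelle et al. (2024) and Cao et al. (2026). The former minimize the sparsity of action effects for conditionally independent latents. The latter minimize the weight of a binary target code and recover a nonlinear model from $\lceil\log_2(K+1)\rceil$ interventions. They require perfect interventions and pairs of observations that share their exogenous noise. Both match variables through a nonzero term of a Jacobian determinant. Without conditional independence or paired data, a nonzero Jacobian entry no longer forces a conditional to change. Lemma A.3 supplies the matching in that case.

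Among temporal methods with instantaneous effects, iCITRIS (Lippe et al., 2023b) needs known targets. Li et al. (2025) and Yamada et al. (2026) combine graph sparsity with structural conditions on the true graph.

Without time, Jin and Syrgkanis (2023) obtain the surrounding-parent ambiguity under nonlinear mixing from grouped single-node interventions. Zhang et al. (2024) recover the moral graph from general environments, and Ng et al. (2025) recover the directed graph for additive and heteroscedastic noise. These results use at least linearly many environments. Lee et al. (2026) use logarithmically many in linear models. For continuous variables, our regime counts are not directly comparable with these, because the previous state provides additional variation.

**Proof Techniques.** Lemma A.2 is a conditional form of the theorem of Basu (1955). Lemma A.4 uses the rectangle property of communication protocols (Kushilevitz and Nisan, 1997). Theorem 3.7 removes sinks recursively, as do Rolland et al. (2022), Ng et al. (2025) and Cao et al. (2026), but detects them by counting states. The genericity arguments follow ideas of Meek (1995) for tables and Sussmann (1992) for tanh networks.

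## 6 Conclusion

Under our assumptions, the causal mechanisms are those that need to know the least about the agent's action. This holds variable by variable, so it applies to every score that increases when interaction variables are refined. Neither binary domains nor the absence of instantaneous effects is required.

All results concern population distributions, and we report no experiments. The proof of Theorem 3.4 uses analytic continuation and gives no bound for models that fit only approximately. Stability, finite samples and efficient optimization remain open.

## A Proofs

### A.1 Glossary

| Symbol | Description |
|---|---|
| $P_j[p]$ | Density of $y_{\le j}$ when $z$ has the positive density $p$, with $P_0[p]=1$ |
| $q_j[p]$ | Conditional density $P_j[p]/P_{j-1}[p]$ of $y_j$ given $y_{<j}$ |
| $\mathcal B$ | Set of product densities $b=\prod_i b_i(z_i)$ with $b_i\in\mathcal B_i$ |
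| $S(\mathbf a,\mathbf a')$ | Set of variables $i$ with $a_i\ne a_i'$ |

Equalities between densities hold almost everywhere. Since the likelihoods agree,

$$\hat p_j\big(y_j\mid y_{<j},c,\hat f_j(r,c)\big)=q_j[p(\cdot\mid c,r)]. \tag{3}$$

We use three elementary facts.

- For any set $U$, the products $\prod_{i\in U}b_i$ have dense span in $L^1(\mathbb R^U)$.
- A continuous function that almost everywhere equals a function of some coordinates depends only on those coordinates.
- A continuous function on $\mathbb R^K$ that is constant on the level sets of a continuous map is a Borel function of that map. Indeed, continuous images of closed subsets of $\mathbb R^K$ are $\sigma$-compact.

We call $h$ *triangular* if each $y_j$ depends only on $z_{\le j}$. Its Jacobian is then triangular, and so is that of $h^{-1}$. Thus $z_{\le j}\mapsto y_{\le j}$ is a diffeomorphism, $\partial z_j/\partial y_j$ never vanishes, and

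$$q_j[p]=p(z_j\mid z_{<j})\,\big|\partial z_j/\partial y_j\big|. \tag{4}$$

### A.2 Proof Steps

The proof of Theorem 3.4 has five steps:

1. An invariance seen in the data extends to all parameter values.
2. Every set of variables affects at least as many estimated conditionals as it has elements.
3. In the case of equality, the representation splits.
4. The estimated order is a causal order.
5. The parent sets and variables are determined.

#### A.2.1 Invariances extend to all parameters

**Lemma A.1.** *For almost every $c$, the following holds for all $j,\mathbf a,\mathbf a'$. If the densities (1) at $c$ in the joint states $\mathbf a$ and $\mathbf a'$ have the same $q_j$, then $q_j[p_{\mathbf a,\theta}]=q_j[p_{\mathbf a',\theta'}]$ for all $\theta,\theta'$ that agree outside $S(\mathbf a,\mathbf a')$.*

*Proof.* There are countably many triples $(j,\mathbf a,\mathbf a')$, so we fix one. Let $\xi$ collect the parameters of the pairs $(i,a_i)$ for all $i$, and of the pairs $(i,a_i')$ for $i\in S(\mathbf a,\mathbf a')$. These pairs are all different. Write $\xi(c)$ for the value of $\xi$ at $c$, and $p,p'$ for the two densities determined by $\xi$. For $u\in\mathbb R^j$, put

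$$F_u(\xi)=P_j[p](u)\,P_{j-1}[p'](u_{<j})-P_j[p'](u)\,P_{j-1}[p](u_{<j}).$$

Then $q_j[p]=q_j[p']$ exactly when $F_u(\xi)=0$ for almost every $u$.

Cover the parameter space by countably many complex neighbourhoods with dominating functions, and transport these functions to the coordinates $y$. By Fubini's theorem, their sections at $u$ and at $u_{<j}$ are all integrable for almost every $u$. For such $u$, the function $F_u$ is real-analytic.

Suppose that the conclusion fails at some $\xi^*$. Then $F_u\not\equiv0$ for all $u$ in a set $W$ of positive measure. For each $u\in W$, condition A gives $F_u(\xi(c))\ne0$ for almost every $c$. By Fubini's theorem, almost every $c$ satisfies $F_u(\xi(c))\neq0$ for almost every $u\in W$. The hypothesis fails at all these $c$. ∎

We say that coordinate $j$ *reacts to* variable $i$ if $q_j[b]\ne q_j[b']$ for some $b,b'\in\mathcal B$ that differ only in factor $i$. Let $N(U)$ be the set of coordinates that react to some $i\in U$. We claim that

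$$j\in N(\{i\})\ \Longrightarrow\ I_i\preceq\hat I_j. \tag{5}$$

Take $c$ for which (3) and Lemma A.1 hold, and suppose that two regimes change $I_i$ but not $\hat I_j$. The lemma applies to their joint states. By condition B, its parameters $\theta,\theta'$ can be chosen to give any $b,b'\in\mathcal B$ that differ only in factor $i$. Hence $j$ does not react to $i$, which proves (5).

#### A.2.2 Every set of variables needs as many coordinates

**Lemma A.2.** *If $j\notin N(U)$, then $y_j\perp z_U\mid y_{<j}$ under every $b\in\mathcal B$.*

*Proof.* Changing one factor at a time shows that $q_j[b']=q_j[b]$ whenever $b'\in\mathcal B$ agrees with $b$ outside $U$. For bounded measurable $\chi$ and $\phi$, let

$$\psi=\chi(y_{<j})\big(\phi(y_j)-\mathbb E_b[\phi(y_j)\mid y_{<j}]\big).$$

This function has mean zero under each such $b'$. Hence the bounded function $\mathbb E_b[\psi\mid z_U]$ integrates to zero against every product $\prod_{i\in U}b_i'$. By completeness, it vanishes almost everywhere. As $\chi$ and $\phi$ were arbitrary, this is the claimed independence. ∎

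**Lemma A.3.** *For every $U$, we have $|N(U)|\ge|U|$. If equality holds, then for each $j\in N(U)$,*

$$dy_j\in\mathrm{span}(dy_{<j},dz_U)\quad\text{on a dense set.}$$

*Proof.* Let $\rho_j(z)$ be the rank of the differential of $(z_U,y_{\le j})$ at $z$. Ranks are lower semicontinuous. Every nonempty open set therefore contains a ball on which all $\rho_j$ are constant: take a small ball around a point that maximizes $\sum_j\rho_j$ on the set.

On this ball, $\rho_0=|U|$, $\rho_K=K$, and each increment is $0$ or $1$. So exactly $|U|$ indices satisfy $\rho_j=\rho_{j-1}$. For such an index, the constant rank theorem gives a measurable $\Phi$ with

$$y_j=\Phi(y_{<j},z_U)$$

on a smaller ball. This event has positive probability under any $b\in\mathcal B$.

If $j\notin N(U)$, Lemma A.2 shows that the law of $y_j$ given $(y_{<j},z_U)$ has density $q_j[b]$. It has no atoms, so the event would have probability zero. Thus all $|U|$ indices belong to $N(U)$. In the case of equality, they make up all of $N(U)$ on every such ball, which gives the second claim. ∎

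#### A.2.3 Equality splits the representation

**Lemma A.4.** *Let $|N(U)|=|U|$, and let $V$ be the complement of $U$. If $j\in N(U)$, then $y_j$ is a function of $(y_{<j},z_U)$ and $j\notin N(V)$. If $j\notin N(U)$, then $y_j$ is a function of $(y_{<j},z_V)$.*

*Proof.* We use induction on $j$. Each earlier coordinate is a function of its predecessors and of either $z_U$ or $z_V$. Revealing these coordinates one at a time shows that:

- (i) every level set of $y_{<j}$ is a product $L=L_U\times L_V$;
- (ii) $z_U\perp z_V\mid y_{<j}$ under every $b\in\mathcal B$.

For (i), each step restricts only one factor. For (ii), each step is the weak union property of conditional independence.

**From differentials to functions.** Suppose that $dy_j\in\mathrm{span}(dy_{<j},dz_U)$ on a dense set. We show that $y_j$ is a function of $(y_{<j},z_U)$ everywhere.

Let $\Pi$ be the linear projection that sets the $U$-coordinates to zero. For $z^0\in L$, the map $z\mapsto(z_U^0,z_V)$ sends $L$ into itself by (i). It fixes $z^0$ and has differential $\Pi$. So $\Pi$ preserves the tangent space of $L$, which is spanned by the continuous vector fields $\partial z/\partial y_n$ with $n\ge j$.

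Both $dy_{<j}$ and $dz_U$ therefore annihilate $\Pi\,\partial z/\partial y_n$ for $n\geq j$. So does $dy_j$, first on a dense set and then everywhere by continuity. Hence $dy_j(v)=0$ for every tangent vector $v$ of $L$ with $\Pi v=v$.

The set $L$ is the image of an affine subspace under $h^{-1}$. Two of its points with the same $U$-coordinates $z_U^0$ can thus be joined by a $C^1$ path in $L$. Applying $z\mapsto(z^0_U,z_V)$ gives a path in $L$ with the same endpoints, whose velocity satisfies $\Pi v=v$. So $y_j$ agrees at the two points. The same argument applies with $U$ and $V$ exchanged.

**The case $j\in N(U)$.** Lemma A.3 and the previous paragraphs show that $y_j$ is a function of $(y_{<j},z_U)$. Changing the factors of $b$ in $V$ multiplies the density by a function of $z_V$. By (ii) and Bayes' rule, this leaves the law of $z_U$ given $y_{<j}$ unchanged. It therefore leaves $q_j$ unchanged, so $j\notin N(V)$.

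**The case $j\notin N(U)$.** Fix $b$, let $b'\in\mathcal B$ agree with $b$ on $U$, and put $\Lambda(z_V)=b'/b$. For bounded $\phi$, Bayes' rule gives

$$
\mathbb E_b[\Lambda\,\phi(y_j)\mid y_{<j},z_U]=\mathbb E_{b'}[\phi(y_j)\mid y_{<j},z_U]\;\mathbb E_b[\Lambda\mid y_{<j},z_U].
$$

Both factors on the right are functions of $y_{<j}$, by Lemma A.2 and by (ii). The ratios $\Lambda$ have dense span in $L^1(\prod_{i\in V}b_i)$. Hence the left side is a function of $y_{<j}$ for every bounded $\Lambda(z_V)$, which means $(y_j,z_V)\perp z_U\mid y_{<j}$. Weak union gives $y_j\perp z_U\mid(y_{<j},z_V)$. Since $y_j$ is a function of $z$, it is almost surely a function of $(y_{<j},z_V)$.

Now take a ball on which the differentials of $(y_{<j},z_V)$ and $(y_{\le j},z_V)$ have constant ranks. If these ranks differed, there would be a chart in which $y_j$ is one coordinate and $(y_{<j},z_V)$ depends only on the others. This contradicts the almost sure dependence. So $dy_j\in\mathrm{span}(dy_{<j},dz_V)$ on a dense set, and $y_j$ is a function of $(y_{<j},z_V)$ everywhere. ∎

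#### A.2.4 The estimated order is a causal order

**Lemma A.5.** *Let $h$ be triangular, let $\hat I_i\simeq I_i$ for all $i$, and let the patterns be distinct. Then every edge $k\to l$ of $G$ has $k<l$.*

*Proof.* Suppose that $k>l$. By Definition 3.3, we can choose $c$ outside all exceptional sets, and two regimes with joint states $\mathbf a,\mathbf a'$, such that $k\in\mathrm{pa}(l,a_l)$ and exactly one of $k,l$ lies in $S=S(\mathbf a,\mathbf a')$.

Let $\kappa$ be any member of the family $p_{l,a_l}$. For arbitrary $b_i\in\mathcal B_i$, consider

$$p=\kappa(z_l\mid z_{\mathrm{pa}(l,a_l)})\prod_{i\ne l}b_i(z_i).$$

We show that the law of $z_l$ under $p$ does not depend on $b_k$.

If $k\in S$ and $l\notin S$, the two regimes share $\hat I_l$. By Lemma A.1 and (4), replacing $b_k$ does not change $p(z_l\mid z_{<l})$. It does not change the law $\prod_{i<l}b_i$ of $z_{<l}$ either, so the claim follows.

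If $l\in S$ and $k\notin S$, the two regimes share $\hat I_k$. Apply Lemma A.1 to $p$ and to the product density obtained by replacing $\kappa$ with some $b_l$. By (4), we get $p(z_k\mid z_{<k})=b_k(z_k)$, and hence $z_k\perp z_l$. The law of $z_l$ then equals its conditional law given $z_k$, which does not involve $b_k$.

For an interval $J$, let $\chi=\int_J\kappa\,dz_l$, and fix $b_k^0\in\mathcal B_k$. By the claim, the bounded function $\chi-\int\chi\, b_k^0\,dz_k$ integrates to zero against every $\prod_{i\ne l}b_i$. So it vanishes almost everywhere. Taking all rational intervals and using continuity shows that $\kappa$ does not depend on $z_k$. As $\kappa$ was arbitrary, this contradicts condition C. ∎

#### A.2.5 Parent sets and variables

**Lemma A.6.** *Let $h$ be triangular in a topological order of $G$. For almost every $c$ and all $r$, each estimated parent set contains the true one. If they are equal, each $z_k$ depends only on $y_{D(k)}$.*

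*Proof.* For a pair $(i,a)$ and a set $T\ni i$, let $E(i,a,T)$ be the set of $c$ at which (3) holds and some regime has $I_i=a$ and estimated parent set $T\setminus\{i\}$ for coordinate $i$. There are countably many such sets, so we may discard the negligible ones. At least one remains for every $(i,a)$.

Fix a remaining set $E$. By (3) and (4), for $c\in E$ the function

$$p_{i,a}\big(z_i\mid z_{\mathrm{pa}(i,a)};\theta_{i,a}(c)\big)\,\big|\partial z_i/\partial y_i\big|$$

depends only on $y_T$. Choose $c_0\in E$, and regard

$$\ell_\theta=\log p_{i,a}(\cdot\,;\theta)-\log p_{i,a}(\cdot\,;\theta_{i,a}(c_0))$$

as a function of $y$. If $y$ and $\tilde y$ agree on $T$, the analytic function $\theta\mapsto\ell_\theta(y)-\ell_\theta(\tilde y)$ vanishes at $\theta_{i,a}(c)$ for all $c\in E$. By condition A, it vanishes identically.

So every log-ratio within the family depends only on $y_T$. Condition C and continuity give

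$$\partial z_k/\partial y_n=0\qquad\text{for all }k\in\mathrm{fa}(i,a),\ n\notin T. \tag{6}$$

Since $\partial z_k/\partial y_k\ne0$, we obtain $\mathrm{fa}(i,a)\subseteq T$. If equality always holds, (6) shows that $\partial z_k/\partial y_n=0$ for every $n\notin D(k)$. ∎

#### A.2.6 Putting everything together

*Proof of Theorem 3.4.* Hall's theorem (Hall, 1935) states that finitely many finite sets have distinct representatives if the union of any $s$ of them has at least $s$ elements. By Lemma A.3, it applies to the sets $N(\{i\})$. We obtain a permutation with $\sigma(i)\in N(\{i\})$, and (5) proves part 1.

For part 2, label the variables so that $\hat I_i\simeq I_i$. Fix $j$ and let $U=\{i:I_j\preceq I_i\}$. By (5), we have $N(U)\subseteq U$, so $N(U)=U$ by Lemma A.3. Since $j\in U$, Lemma A.4 shows that $j$ reacts only to variables in $U$. Together with (5), this means that $j$ reacts only to variables $i$ with $I_i\simeq I_j$.

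Hence each equivalence class $W$ of $\simeq$ satisfies $N(W)\subseteq W$, and so $N(W)=W$. Lemma A.4, applied to $W$, proves part 2.

For part 3, the classes are singletons. Each $y_j$ is then a function of $(y_{<j},z_j)$, so $h$ is triangular. Lemmas A.5 and A.6 give the remaining claims. Strict monotonicity follows from $\partial z_k/\partial y_k\neq0$. ∎

### A.3 Bounded Domains

*Proof of Theorem 3.7.* Let $E$ be the set in assumption 1. Fix a point $z$ as in assumption 2, and let $v=\partial z/\partial y_K\neq0$ at that point. Let $T$ be the set of variables $i$ for which $v$ has a nonzero entry in $\mathrm{fa}(i)$.

If two regimes share $\hat I_K$, their density ratio does not depend on $y_K$ by (2). For almost every $c$, the function

$$r\longmapsto\sum_{i\in T}v^\top\nabla_z\Delta_{i,f_i(r,c)}(z\mid c)$$

therefore takes at most $m$ values. Two different joint states of the variables in $T$ give sums that differ by a nontrivial linear combination as in assumption 2. So, for almost every $c$, different joint states give different values. If $|T|\ge2$, we get more than $m$ values at almost every $c\in E$, which is a contradiction.

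Thus $T=\{s\}$ for some $s$. This means that $v$ is a multiple of $e_s$ and that $s$ has no children in $G$. By continuity, $v$ lies on the axis of a sink at every $z$. Since $v$ never vanishes and $\mathbb R^K$ is connected, the sink is the same everywhere. We label it $K$.

Now $z_{<K}$ does not depend on $y_K$, and $y_{<K}$ does not depend on $z_K$. So $h$ induces a diffeomorphism of $\mathbb R^{K-1}$. Integrating out the last variable removes the last factor from both (1) and (2), and the remaining variables still satisfy the assumptions. Repeating this until one variable is left shows that $h$ is triangular in a topological order of $G$.

By assumption 2, different states of $I_i$ give different mechanisms for almost every $c$. Equations (3) and (4) then give $I_i\preceq\hat I_i$.

Finally, $I_i$ takes at least two values at each $c\in E$. So two fixed states $a\ne a'$ both occur on a non-negligible set of $c$. For almost all of these $c$, equations (3) and (4) show that $\Delta_{i,a}-\Delta_{i,a'}$ depends only on $y_i$ and its parents in $\hat G$. Differentiating in any other coordinate $y_n$ and using assumption 2 gives $\partial z_k/\partial y_n=0$ for all $k\in\mathrm{fa}(i)$. The claims on the graph and the variables now follow as after (6). ∎

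### A.4 Discrete Variables

*Proof of Theorem 3.8.* Let each family consist of all positive tables, and let $\mathcal B_i$ consist of all positive distributions. We replace each step of Section A.2 that uses smoothness.

In Lemma A.1, the functions $F_u$ are polynomials in the free table entries. There are finitely many choices of $h,j,u,\mathbf a,\mathbf a'$ and $c$. The lemma holds once we exclude the zero sets of those polynomials that do not vanish identically. We also exclude tables with two equal entries. These sets have measure zero. Equation (5) and Lemma A.2 are unchanged.

For Lemma A.3, let $z$ be uniform. The chain rule for mutual information and Lemma A.2 give

$$|U|\log n=\sum_{j\in N(U)}\mathrm{MI}(z_U;y_j\mid y_{<j})\le|N(U)|\log n.$$

Equality forces $H(y_j\mid y_{<j},z_U)=0$ for each $j\in N(U)$. This is the functional dependence in the first case of Lemma A.4. The other conclusions of that lemma follow from the same conditional independence arguments, since almost sure statements now hold everywhere.

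If $h$ is triangular, $z_{\le j}\mapsto y_{\le j}$ is onto and hence bijective. So $z_j$ is a bijective function of $y_j$ for fixed $y_{<j}$, and (4) holds without the derivative. Lemma A.5 follows as before, because some table $\kappa$ depends on $z_k$.

For Lemma A.6, a table with distinct entries determines its arguments. If it is a function of $y_T$, then so is $z_k$ for every $k\in\mathrm{fa}(i,a)$. As $z_k$ changes when $y_k$ alone changes, $k\in T$. This replaces (6), and Section A.2.6 applies unchanged. ∎

### A.5 Neural Mechanisms

*Proof of Proposition 3.5.* Almost surely, all $w_l$ are nonzero and the $u_l$ of each mechanism span its parent space. Also, almost surely, the first entries of all $v_l$, across all mechanisms, are linearly independent over $\mathbb Q$.

Put $\theta_l=\tanh(v_l^\top c+\beta_l)$ and $\tau_l=\tanh(u_l^\top\tanh z_{\mathrm{pa}(i,a)})$. By the addition formula, the mean is

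$$\mu=w_0\theta_0+\sum_{l=1}^nw_l\,\frac{\tau_l+\theta_l}{1+\tau_l\theta_l}.$$

Since $|\tau_l|\le\tanh\|u_l\|_1<1$, this defines a family on $\Theta=\mathbb R\times(-1-\delta,1+\delta)^n$ for small $\delta>0$. Near each parameter, $\mu$ is holomorphic and bounded uniformly in $z$. The joint density is then dominated by a multiple of $e^{-\|z\|^2/4}$, so the mechanisms are analytic.

**Condition B.** At $\theta_1=\dots=\theta_n=1$, the mean ignores the parents and ranges over $\mathbb R$ with $\theta_0$. The translates of a Gaussian density have dense span in $L^1(\mathbb R)$, by Wiener's theorem on functions with nowhere vanishing Fourier transform.

**Condition C.** Changing only $\theta_0$ gives a log-ratio whose gradient is a nonzero multiple of $e_i-\nabla\mu$. At $\theta_1=\dots=\theta_n=1$, this is $e_i$. Setting a single $\theta_l$ to zero instead makes $\nabla\mu$ a nonzero multiple of $\mathrm{diag}(\tanh' z_{\mathrm{pa}(i,a)})\,u_l$. These vectors span $\mathbb R^{\mathrm{fa}(i,a)}$ at every $z$.

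**Condition A.** Let $F\not\equiv 0$ be as in that condition, and let $l$ run over the units of the mechanisms involved. The function $c\mapsto F(\theta(c))$ is real-analytic, so it suffices to show that it is not identically zero.

Let $\alpha_l$ be the first entry of $v_l$, with sign $s_l$. On the line $c=xe_1$,

$$\theta_l=s_l\,\frac{1-\xi_l}{1+\xi_l},\qquad\xi_l=e^{-2s_l\beta_l}e^{-2|\alpha_l|x}.$$

The point $(s_l)_l$ lies in the connected domain of $F$. Hence $F$ has a nonzero convergent power series in $\xi$ at $0$. The monomial $\xi^\nu$ decays at rate $2\sum_l\nu_l|\alpha_l|$. These rates are pairwise different, and only finitely many lie below any bound. The nonzero term with the smallest rate therefore dominates as $x\to\infty$, and $F(\theta(xe_1))\ne0$ for large $x$. ∎

### A.6 Sharpness

*Proof of Proposition 3.6.*

**Part 1.** Such a diffeomorphism is triangular in any topological order of $G$. By (4), its $i$-th conditional is the true mechanism times $|\partial z_i/\partial y_i|$. It depends on the regime only through $I_i$. In state $a$, it depends only on $y_{\mathrm{fa}(i,a)}$, because $D(k)\subseteq\mathrm{fa}(i,a)$ for every $k\in\mathrm{fa}(i,a)$.

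**Part 2.** Take the model of Proposition 3.5 without instantaneous edges, and rotate $(z_k,z_l)$ by $45^\circ$. The new coordinates are independent Gaussians given $(c,r)$. Since $I_k\simeq I_l$, their means are functions of $(c,I_k)$. This estimated model has minimal interactions and no edges, but it violates Definition 3.2(3).

**Part 3.** Let $K\ge2$ and $\eta=2^{-K}$. Choose a positive smooth density $\varphi$ whose Fourier transform is supported in $[-\eta,\eta]$. The average of two shifted Fejér densities without common zeros is an example. Take nonconstant interaction variables, no instantaneous edges, and

$$p_{i,a}(z_i;\theta)=\varphi(z_i)\big(1+\tfrac12\cos(z_i-\theta)\big),\qquad\theta_{i,a}(c)=\tanh(\alpha_{i,a}c_1),$$

with $\Theta_{i,a}=\mathbb R$ and rationally independent $\alpha_{i,a}$. These mechanisms are analytic and satisfy C. If $\lambda$ has a density, they satisfy A by the argument in Section A.5.

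The characteristic function of $z$ is supported on points $s+e$ with $s\in\{-1,0,1\}^K$ and $\|e\|_\infty\le\eta$. Let $w=(1,2,\dots,2^{K-1})$. For $s\ne0$, we have $|w^\top s|\ge1>|w^\top e|$. On the hyperplane $w^\perp$, only $s=0$ therefore contributes, and the characteristic function equals that of $\prod_i\varphi(z_i)$.

Let $h$ be an invertible linear map whose first $K-1$ rows span $w^\perp$. The law of $y_{<K}$ then depends on neither $c$ nor $r$. We can take $\hat I_1,\dots,\hat I_{K-1}$ to be constant and $\hat I_K=r$, which contradicts the conclusion of part 1 of Theorem 3.4. ∎
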